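\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newenvironment{proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Distributed State Estimation for Oscillatory Linear Systems without a Common Clock: Exact Solvability Conditions and the Maximum Allowable Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies distributed state estimation for a jointly observable linear system whose eigenvalues are semisimple, nonzero and purely imaginary. The agents sample aperiodically above the Nyquist rate, without noise, and communicate over a strongly connected digraph. Their clocks have the correct rate but unknown offsets, and their messages have unknown delays of at most $d>0$. We determine exactly when some deterministic observer converges for almost every initial state. Three conditions are together necessary and sufficient: a strict rank inequality over the partitions of the agents, a Hermitian rank test for each mode, and $d<d^*$, where $d^*$ is given by a shortest vector problem in an explicit discrete group. The maximum allowable delay is therefore either zero or $d^*$, which may be infinite. A finite-time observer works for every allowable delay. Examples show that no number of position sensors can follow one harmonic motion in space in this way, whereas four sensors follow a sum of two harmonics under any delay bound.
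\end{abstract}

\section{Introduction}

Distributed state estimation concerns $N\ge2$ agents that observe a linear time-invariant system
\begin{equation}\label{plant}
\dot x(t)=Ax(t),\qquad y_i(t)=C_ix(t),\quad i\in\V,
\end{equation}
where $x(t)\in\R^n$ and $\V=\{1,\dots,N\}$. Every agent must reconstruct $x(t)$ from its own output and the messages of its neighbours, although no pair $(A,C_i)$ need be observable.

Over a strongly connected network, joint observability is sufficient for this task \cite{park,wangmorse,mitra,kim}. Intermittent information was treated in \cite{li}. Wang, Pan and Guay \cite{source} designed an observer for aperiodic sampling, gave a sufficient bound on the sampling intervals, and applied the observer to cooperative tracking. Recent work covers switching networks \cite{koo} and random activations \cite{do}.

Such designs rely on the agents knowing when a received value was valid. In \cite{source}, all agents use the same sampling instants and receive the estimates of their neighbours at once. Designs that allow delays assume known delays \cite{doost}, or time stamps on synchronized clocks \cite{ge}. It is observed in \cite{hybrid} that mismatched event times prevent exact convergence of a hybrid observer. Messages cannot remove this difficulty, since clocks cannot be synchronized exactly over links with unknown delays \cite{lundelius,freris}. The only remaining source of time is the observed trajectory. This raises two questions: which sensor networks can use it, and how large a delay can they tolerate?

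Linearizing in the clock offsets gives a rank problem that is solved by a theorem of Lov\'asz \cite{lovasz,raz}; see also \cite{draisma}. This does not answer either question, because a locally unique explanation of the data need not be the only one. The gap is like the one between rigidity and global rigidity of frameworks \cite{hendrickson,connelly,ght}. For a single frequency the problem already contains almost everywhere phase retrieval \cite{balan,huang}. With several frequencies, an offset rotates each of them through a different angle. The equations are then transcendental in general, and the stress matrices of rigidity theory do not apply directly.

This paper answers both questions for systems that generate sums of sinusoids, the usual reference signals in cooperative tracking. Clock rates are assumed correct, measurements are free of noise, and convergence is required for almost every initial state. The contributions are as follows.
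\begin{enumerate}
\item Necessary and sufficient conditions are given for the existence of an observer, together with the exact delay bound (Theorem~\ref{main}). Necessity holds against all deterministic observers, whatever their memory and message sizes.
\item Under a strict partition inequality, it is shown that frequencies cannot combine to create an ambiguity that depends on the state (Lemma~\ref{cycle}). No arithmetic assumption on the frequencies is needed. This is the main technical step, and it reduces the problem to one Hermitian matrix per mode.
\item A finite-time observer is given for every allowable delay. The same conditions are shown to govern the tracking problem of \cite{source} when each tracked signal determines the state (Theorem~\ref{track}).
\end{enumerate}

Several tools are borrowed. The shifting of executions comes from \cite{lundelius}. The analysis of a single mode adapts the stress and parity arguments of \cite{hendrickson,connelly,ght}. Appendix~\ref{appA} uses determinants from multiview geometry \cite{hartley,osserman}, and a property of Gauss maps whose counterpart for abelian varieties is in \cite{weissauer}.

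Section~\ref{form} formulates the problem and states the lemmas. Section~\ref{res} gives the observer and the main results. Examples and conclusions follow in Sections~\ref{exa} and~\ref{con}.

\textbf{Notation:} The imaginary unit is $\ii$, and a.e.\ refers to Lebesgue measure. A \emph{generic} point is one outside a proper algebraic subset. For a vector $v=(v_j)_j$ in a direct sum and scalars $\rho=(\rho_j)_j$, we write $\rho v=(\rho_jv_j)_j$ and $v_B=(v_j)_{j\in B}$. We also write $\alpha(B)=\sum_{j\in B}\alpha_j$. An index set is a \emph{separator} of a subspace of a direct sum if the subspace is the direct sum of its projections onto that set and onto its complement. The value of a Hermitian form $H$ at $z$ is $H[z]$.

\section{Problem Formulation and Assumptions}\label{form}

\subsection{Agents and communication}

The network is a digraph $\mathcal G=(\V,\mathcal E)$, with $(j,i)\in\mathcal E$ if agent $j$ can send to agent $i$. The matrices in \eqref{plant}, the graph, and two numbers $h,d>0$ are known to all agents. System \eqref{plant} evolves for all $t\in\R$.

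Agent $i$ is switched on at an unknown time $\theta_i$, and its clock reads $t-\theta_i$. It samples $y_i$ at $\theta_i$ and afterwards at instants whose gaps lie in $(0,h]$. It transmits on each outgoing link at an increasing sequence of instants. All these sequences tend to infinity, and they may differ between agents and links. Each message has its own unknown delay in $[0,d]$, and is lost if the receiver is not yet on. A choice of all these times and delays is called an \emph{execution}.

\subsection{Problem formulation}

The \emph{record} of an agent consists of its samples and its received messages, with the readings of its own clock.

\begin{Definition}
An \emph{observer} is any deterministic rule by which each agent forms its messages and an estimate $\hat x_i(t)$ from its clock and its past record. It \emph{succeeds at} $x_0$ if $\hat x_i(t)-x(t)\to0$ for all $i$ in every execution with $x(0)=x_0$.
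\end{Definition}

\begin{prob}\label{P}
Find an observer that succeeds at a.e.\ $x_0\in\R^n$.
\end{prob}

Remark~\ref{every} explains why a null set has to be excluded.

\subsection{Assumptions and modes}

\begin{ass}\label{a1}
The eigenvalues of $A$ are semisimple, nonzero and purely imaginary, and $h<\pi/\omega_{\max}$, where $\omega_{\max}$ is their largest modulus.
\end{ass}
\begin{ass}\label{a2}
The pair $(A,\mathrm{col}(C_1,\dots,C_N))$ is observable.
\end{ass}
\begin{ass}\label{a3}
The graph $\mathcal G$ is strongly connected.
\end{ass}

These assumptions are in force from now on. Let $U_j$ be the unobservable subspace of $(A,C_j)$, let $X_j=\R^n/U_j$, and let $x_j=\pi_jx$ be the class of $x$ in $X_j$. The matrix $A$ acts on each $X_j$. By Assumption~\ref{a2}, the map $x\mapsto(x_j)_j$ identifies the state space with a subspace $L$ of $X=\bigoplus_jX_j$. Put
\[
r(B)=\dim\{x_B:x\in L\},\qquad B\subset\V .
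\]
This is the rank of the joint observability matrix of the agents in $B$.

For each frequency $\omega>0$, the part of $L$ on which $A^2=-\omega^2I$ is a complex vector space, with $A$ acting as $\ii\omega$. Split each such space as far as possible along separators contained in $\V$. This gives
\[
L=\bigoplus_aL_a,\qquad X_j=\bigoplus_aX_{ja},\qquad X_{ja}=\pi_jL_a .
\]
We call the summands $L_a$ the \emph{modes}. Mode $a$ has a frequency $\omega_a$ and is seen by the agents in $\V_a=\{j:X_{ja}\ne0\}$. No nonempty proper subset of $\V_a$ is a separator of $L_a$. We fix a Hermitian inner product on each $X_{ja}$.

The \emph{mode graph} $\mathcal B$ is the bipartite graph that joins each mode $a$ to the agents in $\V_a$. It does not depend on $\mathcal G$. Two agents of $\V_a$ belong to the same \emph{$a$-cluster} if a path of $\mathcal B$ that avoids $a$ joins them. Let $\mathcal H_a$ be the real space of block-diagonal Hermitian forms on $\bigoplus_{j\in\V_a}X_{ja}$, with one block for each $a$-cluster. For $H\in\mathcal H_a$, let $\Omega(H)$ be the matrix of the restriction of $H$ to $L_a$. The two structural conditions are the following.

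\smallskip
\noindent\textbf{(C1)} Every partition $\mathcal P$ of $\V$ with at least two parts satisfies
\[
\sum_{B\in\mathcal P}r(B)\ge n+|\mathcal P| .
\]
\noindent\textbf{(C2)} For every mode $a$ and a.e.\ $z\in L_a$, some $H\in\mathcal H_a$ has $\ker\Omega(H)=\C z$.
\smallskip

Let $\mathcal T=\{\tau\in\R^N:\tau_1=0\}$, with the norm $\|\tau\|_{\mathcal G}=\max_{(j,i)\in\mathcal E}|\tau_i-\tau_j|$. Define
\begin{align}
\Gamma&=\{\tau\in\mathcal T:e^{\ii\omega_a(\tau_j-\tau_k)}=1\ \ \forall a,\ \forall j,k\in\V_a\},\nonumber\\
\Gamma_0&=\{\tau\in\mathcal T:e^{A\tau_j}=I\ \ \forall j\},\nonumber\\
d^*&=\inf\{\|\tau\|_{\mathcal G}:\tau\in\Gamma\setminus\Gamma_0\},\label{dstar}
\end{align}
with $\inf\emptyset=\infty$. Condition (C1) makes $\mathcal B$ connected, since a union of components and its complement have ranks that add up to $n$. In that case $\Gamma$ is discrete, so $d^*>0$, and a finite infimum is attained.

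\begin{rem}\label{check}
Condition (C1) says that the one-part partition minimizes $\sum_B(r(B)-1-1/N)$. This can be decided in polynomial time \cite[Thm.~1.6]{raz}. Condition (C2) is decided with probability one by drawing $z$ at random and then drawing a solution of the linear equations $\Omega(H)z=0$. It holds automatically for a mode with $\dim_\C L_a=1$, and for a mode with only one cluster.
\end{rem}

\subsection{Lemmas}

For $\tau\in\mathcal T$ and $x\in X$, let $S_\tau x=(e^{A\tau_j}x_j)_j$. We call $\tau$ a \emph{shift of} $x\in L$ if $S_\tau x\in L$. Every $\tau\in\Gamma$ satisfies $S_\tau L=L$, and so is a shift of every state.

A state $x$ is \emph{rigid} if, for $\rho\in\R^N$, the inclusion $\rho Ax\in L$ forces $\rho$ to be constant. This is a rank condition, so either no state is rigid or generic states are. The existence of a rigid state implies that $\mathcal B$ is connected.

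\begin{lem}\label{lov}
Under (C1), generic states are rigid.
\end{lem}
\begin{proof}
Lov\'asz's theorem \cite{lovasz,raz} states that nonzero subspaces $O_j\subset\R^n$ and a generic $v$ satisfy
\[
\dim\sum_j(O_j\cap v^\perp)=\min_{\mathcal P}\sum_{B\in\mathcal P}\Big(\dim\sum_{j\in B}O_j-1\Big),
\]
where the minimum is over all partitions. Take $O_j=U_j^\perp$ and $v=Ax$. By (C1), each $O_j$ is nonzero and the minimum is $n-1$. If $\rho v\in L$, some $y\in\R^n$ satisfies $y-\rho_jv\in U_j$ for all $j$. Then $y$ is orthogonal to every $O_j\cap v^\perp$, so $y=cv$ for a scalar $c$. Since $v\notin U_j$, we get $\rho_j=c$ for all $j$.
\end{proof}

A \emph{stress} at $x$ is a real linear functional $w=(w_j)_j$ on $X$ such that $w(L)=0$ and $w_j(Ax_j)=0$ for every $j$. The stress spaces at rigid states all have the same dimension, and they form a vector bundle $\mathcal S$ over the rigid states. Write $w=\mathrm{Re}\sum_{j,a}w_{ja}$, with $w_{ja}$ complex linear on $X_{ja}$. The \emph{forces} of $w$ are the numbers $f_{ja}=w_{ja}(\ii\omega_ax_{ja})$, $j\in\V_a$. They belong to the real vector space
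\[
\Lambda=\Big\{(f_{ja}):\ \sum_jf_{ja}=0\ \ \forall a,\quad\sum_a\mathrm{Re}f_{ja}=0\ \ \forall j\Big\}.
\]
The next lemma says that the forces satisfy no other relation. It is proved in Appendix~\ref{appA}.

\begin{lem}\label{force}
Under (C1), the force map $\mathcal S\to\Lambda$ is a submersion on a dense open subset of $\mathcal S$.
\end{lem}

Now fix a mode $a$, and put $Q(z)=(z_Bz_B^*)_B$, where $B$ ranges over the $a$-clusters. Thus $Q(z')=Q(z)$ means that $z'$ is obtained from $z$ by one phase factor per cluster. The following lemma is proved in Appendix~\ref{appB}.

\begin{lem}\label{single}
Suppose that a rigid state exists.
\begin{enumerate}
\item There is $z^0\in L_a$, with $z^0_j\ne0$ for all $j\in\V_a$, such that $uz^0\in L_a$ and $|u_j|=1$ for all $j\in\V_a$ force $u$ to be constant on $\V_a$.
\item If (C2) fails for $a$, then for a.e.\ $z\in L_a$ there is $z'\in L_a\setminus\C z$ with $Q(z')=Q(z)$.
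\item Let (C2) hold for $a$, and let $c=(c_j)_{j\in\V_a}$ be constants of modulus one. If a smooth map $z\mapsto z'\in L_a$ satisfies $Q(z')=Q(cz)$ on an open subset of $L_a$, then $z'\in\C z$ on that subset.
\end{enumerate}
\end{lem}

\section{Main Results}\label{res}

\subsection{Observer design}

The observer is given in Algorithm~\ref{alg}. Until it has completed Step~4, an agent outputs zero.

\begin{algorithm}
\caption{Observer at agent $i$}\label{alg}
\begin{algorithmic}
\State \textbf{1.} Compute $\zeta_i=\pi_ix(\theta_i)$ from the local samples.
\State \textbf{2.} Stamp each message with the local clock. For each $(j,i)\in\mathcal E$, let $b_{ij}$ be the clock reading at the first reception from $j$, minus the stamp of that message.
\State \textbf{3.} Include all known values $\zeta_k$ and $b_{kj}$ in every message.
\State \textbf{4.} Once all values are known, select $\hat z\in\R^n$ and $\hat\theta\in\R^N$ with $\pi_ke^{A\hat\theta_k}\hat z=\zeta_k$ for $k\in\V$, and $0\le b_{kj}+\hat\theta_k-\hat\theta_j\le d$ for $(j,k)\in\mathcal E$.
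\State \textbf{5.} At clock reading $s$, output $\hat x_i=e^{A(s+\hat\theta_i)}\hat z$.
\end{algorithmic}
\end{algorithm}

Step~1 needs finitely many samples. Indeed, a scalar output of \eqref{plant} that is not identically zero has at most $2(n-1)+T\omega_{\max}/\pi$ zeros in an interval of length $T$ \cite{irregular}, and $h<\pi/\omega_{\max}$. By Assumption~\ref{a3}, every agent reaches Step~4. The true pair $(x(0),\theta)$ is feasible there, because $b_{kj}+\theta_k-\theta_j$ is an actual delay.

\begin{thm}\label{main}
Let Assumptions~\ref{a1}--\ref{a3} hold and let $d>0$. Problem~\ref{P} is solvable if and only if (C1) and (C2) hold and $d<d^*$. In that case, for a.e.\ $x(0)$ and in every execution, Algorithm~\ref{alg} gives $\hat x_i(t)=x(t)$ for all $i$ after a finite time.
\end{thm}

By Remark~\ref{check}, the criterion is simpler when no single mode holds the network together.

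\begin{Corollary}\label{cor}
Let Assumptions~\ref{a1}--\ref{a3} hold, and suppose that deleting any one mode from $\mathcal B$ leaves the agents connected. Then Problem~\ref{P} is solvable if and only if (C1) holds and $d<d^*$. If every agent sees every mode, then $d^*=\infty$.
\end{Corollary}

\subsection{Convergence analysis}

We first reduce Problem~\ref{P} to a question about shifts.

\begin{lem}\label{shift}
Let $x\in L$ have a nonzero component in every mode.
\begin{enumerate}
\item If $x$ has a shift $\tau\notin\Gamma_0$ with $\|\tau\|_{\mathcal G}\le d$, then no observer succeeds at both $x$ and $S_\tau x$.
\item If $x$ has no such shift, then Algorithm~\ref{alg} is exact after a finite time in every execution with $x(0)=x$.
\end{enumerate}
\end{lem}
\begin{proof}
1) Take an execution with initial state $x$ in which link $(j,i)$ has the constant delay $\max(0,\tau_i-\tau_j)$. Form a second execution with initial state $x'=S_\tau x$ by moving every event of agent $j$, including its switching on, earlier by $\tau_j$. The new delays are $\max(0,\tau_j-\tau_i)\le d$. Since $\pi_jx'(t)=\pi_jx(t+\tau_j)$, the samples are unchanged. By induction over the events, so are all records. Hence $\hat x_i'(t)=\hat x_i(t+\tau_i)$.

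Success in both executions gives $e^{At}(x'-e^{A\tau_i}x)\to0$. By Assumption~\ref{a1},
\begin{equation}\label{same}
x'=e^{A\tau_i}x,\qquad i\in\V .
\end{equation}
Since $\tau_1=0$ and every mode is present in $x$, this forces $\tau\in\Gamma_0$, a contradiction.

2) Put $\delta_j=\theta_j-\hat\theta_j$ and $\tau_j=\delta_j-\delta_1$. The equations of Step~4 give $S_\tau x=e^{-A\delta_1}\hat z$, so $\tau$ is a shift. On each link, the true and the selected delay lie in $[0,d]$ and differ by $\tau_k-\tau_j$. Thus $\|\tau\|_{\mathcal G}\le d$, and so $\tau\in\Gamma_0$. Then $\hat z=e^{A\delta_i}x$, and the output is $e^{A(t-\delta_i)}\hat z=x(t)$.
\end{proof}

\begin{rem}\label{every}
If $0\ne x\in U_i$, agent $i$ sees nothing, and its events can be moved slightly without changing any record. The argument above then shows that no observer succeeds at $x$. So success at every initial state is impossible unless every pair $(A,C_i)$ is observable.
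\end{rem}

A \emph{branch} is an analytic map $\tau(\cdot)$ on a connected open set of rigid states such that $S_{\tau(x)}x$ is a rigid state of $L$ throughout.

\begin{lem}\label{branch}
Suppose that a rigid state exists.
\begin{enumerate}
\item If $Z\subset L$ is null, then a.e.\ $x$ has no shift with $S_\tau x\in Z$.
\item For a.e.\ $x$, every shift of $x$ is the value at $x$ of a branch.
\end{enumerate}
\end{lem}
\begin{proof}
The analytic map $F(x,\tau)=S_\tau x$ from $L\times\mathcal T$ to $X$ is an immersion at $(x,\tau)$ whenever $x$ is rigid.

1) The set $F(Z\times\mathcal T)$ has Hausdorff measure zero in dimension $n+N-1$. Its preimage in the region where $F$ is an immersion is therefore null. If $S_\tau x\in Z$, that preimage contains $\{x\}\times\mathcal T$, provided $x$ is rigid. The claim follows.

2) By part 1, we may assume that $x$ and all its shifted states are rigid. Cover the immersion region by countably many open sets, each embedded by $F$ onto the zero set of an analytic map $g$ on an open set $O\subset X$. On each connected component of $O\cap L$, the map $g$ vanishes either identically or on a null set. Discard these countably many null sets. If a remaining $x$ equals $F(x',-\tau)$, then all nearby states lie in the same embedded piece. The local inverse of $F$ provides the branch.
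\end{proof}

\begin{lem}\label{cycle}
Let (C1) hold. If $j$ and $k$ belong to the same $a$-cluster, then $\tau_j-\tau_k$ is constant on every branch.
\end{lem}
\begin{proof}
Write $x'=S_{\tau(x)}x$. Differentiating in a direction $\xi\in L$ gives
\begin{equation}\label{diff}
S_\tau\xi+d\tau(\xi)Ax'\in L .
\end{equation}
Let $w'$ be a stress at $x'$. Applying it to \eqref{diff} shows that $w=w'\circ S_\tau$ annihilates $L$. So $w$ is a stress at $x$, with the same forces as $w'$. The two stress spaces have equal dimension, so every stress at $x$ arises in this way.

The complex linear parts $w_a=\sum_lw_{la}$ and $w'_a=\sum_lw'_{la}$ annihilate $L_a$. Applying $w'_a$ to \eqref{diff} therefore gives $\sum_lf_{la}\,d\tau_l=0$. This is an identity between complex-valued one-forms on the part of $\mathcal S$ above the branch. Its exterior derivative is
\begin{equation}\label{sym}
\sum_{l\in\V_a}df_{la}(\eta)\,d\tau_l(\eta')=\sum_{l\in\V_a}df_{la}(\eta')\,d\tau_l(\eta)
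\end{equation}
for all tangent vectors $\eta,\eta'$ of $\mathcal S$.

Work at a point where the force map is a submersion. Assume $j\ne k$. The path from $j$ to $k$ that avoids $a$ closes to a cycle through $a$. Alternating values $\pm1$ on this cycle define an element of $\Lambda$. Hence there is $\eta$ with $df_{ja}(\eta)=1$, $df_{ka}(\eta)=-1$, and $df_{la}(\eta)=0$ for the other $l$. With the real vector $\sigma=d\tau(\eta)$, identity \eqref{sym} becomes
\begin{equation}\label{key}
d(\tau_j-\tau_k)(\eta')=\sum_{l\in\V_a}df_{la}(\eta')\,\sigma_l .
\end{equation}

In $\Lambda$, the imaginary parts of the forces of mode $a$ are constrained only by their sum. So for any real vector $g$ on $\V_a$ with zero sum, we can choose $\eta'$ with $df_{la}(\eta')=\ii g_l$. The left side of \eqref{key} is then real and the right side is imaginary, so both vanish. Thus $\sigma$ is constant on $\V_a$.

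Since $\sum_lf_{la}=0$, the right side of \eqref{key} now vanishes for every $\eta'$. By Lemma~\ref{force} the points considered are dense, and so $d(\tau_j-\tau_k)=0$.
\end{proof}

\smallskip
\noindent{\em Proof of Theorem~\ref{main}, sufficiency:\/}
Let (C1) and (C2) hold. By Lemmas~\ref{lov} and~\ref{branch}, for a.e.\ $x$ every shift lies on a branch. We may also assume that $x_{ja}\ne0$ whenever $j\in\V_a$.

Fix such a branch and a mode $a$. By Lemma~\ref{cycle}, $e^{\ii\omega_a\tau_j}=c_ju_B$ for $j$ in the cluster $B$. Here $c_j$ is constant, $u_B$ depends on the state, and both have modulus one. Hold the other modes fixed and vary the component $z\in L_a$. The shifted component $z'$ satisfies $Q(z')=Q(cz)$, so $z'\in\C z$ by Lemma~\ref{single}(3). Hence $e^{\ii\omega_a\tau_j}$ is the same for all $j\in\V_a$.

We have shown that, for a.e.\ $x$, the set of shifts of $x$ is exactly $\Gamma$. If $d<d^*$, Lemma~\ref{shift}(2) completes the proof.\hfill$\Box$

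\subsection{Necessity of the conditions}

\noindent{\em Proof of Theorem~\ref{main}, necessity:\/}
Suppose that an observer succeeds on a set $W$ of full measure. Remove from $W$ the states with a zero modal component. In each case below we find $x\in W$ and a shift $\tau\notin\Gamma_0$ with $\|\tau\|_{\mathcal G}\le d$ and $S_\tau x\in W$. This contradicts Lemma~\ref{shift}(1). Note that every sufficiently small nonzero $\tau$ lies outside $\Gamma_0$.

\emph{Case 1: no state is rigid.} On an open set where the relevant rank is constant, choose a smooth nonzero $\rho(x)\in\mathcal T$ with $\rho(x)Ax\in L$. Solve
\[
\frac{dx}{ds}=\rho(x)Ax,\qquad\frac{d\tau}{ds}=\rho(x),\qquad\tau(0)=0 .
\]
Then $x(s)=S_{\tau(s)}x(0)\in L$. For small $s\ne0$, the shift $\tau(s)$ is small and nonzero, and $x(0)\mapsto x(s)$ is a local diffeomorphism. So both states can be taken in $W$.

In the other cases a rigid state exists, and $\mathcal B$ is connected. In Cases 2 and 3 we show that, for every $\varepsilon>0$, a set of states of positive measure has a nonzero shift of norm less than $\varepsilon$. This suffices, by Lemma~\ref{branch}(1) applied to the complement of $W$.

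\emph{Case 2: (C1) fails.} Let $\mathcal P$ be a violating partition, with $k\ge2$ parts. Let $\mathcal T_{\mathcal P}\cong\R^{k-1}$ consist of the $\tau\in\mathcal T$ that are constant on each part. Let $X_{\mathcal P}=\bigoplus_{B\in\mathcal P}\{x_B:x\in L\}$, so that $\dim X_{\mathcal P}/L\le k-1$. Consider
\[
G_x:\mathcal T_{\mathcal P}\to X_{\mathcal P}/L,\qquad G_x(\tau)=S_\tau x+L .
\]
Its zeros are shifts of $x$. If $x$ is rigid, its derivative at $0$ is injective. Hence the two dimensions are equal, and $0$ is a nondegenerate zero.

Let $x^0$ be the sum over all modes of the vectors in Lemma~\ref{single}(1). Then $G_{x^0}(\tau)=0$ only if $e^{\ii\omega_a\tau_j}$ is constant on each $\V_a$. Deform every $\omega_a$ linearly to $1$, keeping the spaces $L_a$ fixed. Since $\mathcal B$ is connected, a sufficiently small ball about $0$ contains no other zero at any stage of the deformation.

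At the end of the deformation, the map is defined on the torus $(\R/2\pi\mathbb Z)^{k-1}$, where $0$ is its only zero. A map from this torus to $\R^{k-1}$ has degree zero. By homotopy invariance, $G_{x^0}$ has degree zero on every sufficiently small ball. On a fixed such ball, the same holds for $G_x$ when $x$ is close to $x^0$. If $x$ is also rigid, the zero at the origin has index $\pm1$. The ball must then contain another zero.

\emph{Case 3: (C2) fails for a mode $a$.} By Lemma~\ref{single}(2), for a.e.\ $z\in L_a$ there are phases $u_B$, one per cluster and not all equal, with $(u_Bz_B)_B\in L_a$. Let $z$ tend to the vector $z^0$ of Lemma~\ref{single}(1). By compactness, all ratios $u_B/u_{B'}$ tend to $1$.

Choose small numbers $\tau_B$ with $e^{\ii\omega_a\tau_B}$ proportional to $u_B$. Assign $\tau_B$ to all agents in the component of $\mathcal B-a$ that contains $B$, and subtract a constant so that $\tau_1=0$. Every other mode is seen within one such component, so it is rotated as a whole. Thus $\tau$ is a small nonzero shift of every state whose $a$-component is $z$.

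\emph{Case 4: (C1) holds and $d\ge d^*$.} Take $\tau\in\Gamma\setminus\Gamma_0$ attaining \eqref{dstar}. Since $S_\tau$ is an automorphism of $L$, some $x\in W$ has $S_\tau x\in W$.\hfill$\Box$

\begin{rem}
Necessity does not use the bound on $h$. Faster sampling and more frequent communication therefore cannot replace any of the three conditions. The theorem also holds if $A\ne0$ has a semisimple zero eigenvalue, with the conditions computed on $\mathrm{Im}\,A$. Indeed, each $U_j$ splits along $\ker A\oplus\mathrm{Im}\,A$, and $S_\tau$ fixes the constant component.
\end{rem}

\subsection{Application to the tracking problem}

As in \cite{source}, let agent $i$ control a system
\[
\dot\xi_i=A_i\xi_i+B_iu_i,\qquad y_{\xi_i}=F_i\xi_i+D_iu_i ,
\]
whose state it measures. The goal is $y_{\xi_i}(t)-Y_ix(t)\to0$ for all $i$, for a.e.\ $x(0)$, for all $\xi_i(\theta_i)$, and in every execution.

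\begin{thm}\label{track}
Let Assumptions~\ref{a1}--\ref{a3} hold and let $d>0$. For each $i$, suppose that $(A_i,B_i)$ is stabilizable, that $(A,Y_i)$ is observable, and that
\[
\Pi_iA=A_i\Pi_i+B_i\Psi_i,\qquad F_i\Pi_i+D_i\Psi_i=Y_i
\]
has a solution. Then deterministic controllers based on the local records achieve the goal if and only if (C1) and (C2) hold and $d<d^*$.
\end{thm}
\begin{proof}
For sufficiency, take $K_i$ with $A_i+B_iK_i$ Hurwitz. Apply $u_i=K_i\xi_i+(\Psi_i-K_i\Pi_i)\hat x_i$, with $\hat x_i$ from Algorithm~\ref{alg}. After a finite time, $\tilde\xi_i=\xi_i-\Pi_ix$ satisfies $\dot{\tilde\xi}_i=(A_i+B_iK_i)\tilde\xi_i$, and the tracking error equals $(F_i+D_iK_i)\tilde\xi_i$.

For necessity, move $\xi_i$ together with the other events of agent $i$ in the proof of Lemma~\ref{shift}(1). Tracking in both executions gives $Y_ie^{At}(x'-e^{A\tau_i}x)\to0$. A sum of sinusoids that tends to zero vanishes identically, so observability gives \eqref{same}. The rest of the necessity proof is unchanged.
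\end{proof}

\section{Examples}\label{exa}

\emph{Position sensors.} Let a target move in $\R^m$, $m\ge2$, along a sum of $q$ harmonic motions with distinct frequencies. Each motion has an unknown amplitude in $\C^m$, so $n=2qm$. Each of $N\ge m$ agents measures the position along one real direction. Any $m$ of the directions are assumed independent. Then $r(B)=2q\min(|B|,m)$.

A partition with a part of size at least $m$ satisfies the inequality in (C1). For every other partition the ranks add up to $2qN$. Hence (C1) is equivalent to
\begin{equation}\label{count}
N\ge\frac{2qm}{2q-1}.
\end{equation}
In that case each frequency is one mode, and all agents see it.

For $q\ge2$, Corollary~\ref{cor} shows that \eqref{count} is necessary and sufficient, whatever the value of $d>0$. For instance, four agents suffice when $m=3$ and $q=2$. When $m=4$, $q=2$ and $N=5$, Lov\'asz's formula shows that generic states are rigid. Nevertheless \eqref{count} fails, and no observer exists for any $d>0$.

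For $q=1$ and $N>m$, the clusters are single agents and the matrices $\Omega(H)$ are real. Their kernels contain $\bar z$ together with $z$, so (C2) fails for every such $N$. The agents cannot distinguish the motion from its time reversal.

\emph{A finite delay bound.} Let $A$ have the simple eigenvalues $\pm\ii$ and $\pm2\ii$. Agent~1 sees the first oscillator, agent~3 sees the second, and agent~2 sees both. Let $\mathcal G$ be the two-way path $1$--$2$--$3$. Conditions (C1) and (C2) hold. The group $\Gamma$ is given by $\tau_2\in2\pi\mathbb Z$ and $\tau_3-\tau_2\in\pi\mathbb Z$. A shortest element outside $\Gamma_0$ is $(0,0,\pi)$. So an observer exists exactly when $d<\pi$.

\emph{Phase retrieval.} Let $L=\C^\nu$ have one frequency, and let agent $j$ see $c_j^*z$, where $N\ge2$ nonzero vectors $c_j$ span $\C^\nu$. The proof of Theorem~\ref{main} shows that the numbers $|c_j^*z|$ determine a.e.\ $z$ up to a phase if and only if (C1) and (C2) hold. The partition into single agents gives the necessary bound $N\ge2\nu$, which is asked about in \cite[Sec.~5]{huang}. This special case needs only arguments of the kind in \cite{hendrickson,ght}, and no priority is claimed for it.

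\section{Conclusions}\label{con}

For systems that generate sums of sinusoids, this paper has determined which sensor networks can estimate almost every trajectory without a common clock. The sensors must satisfy (C1) and (C2). If they do, every delay bound below $d^*$ is tolerated, and otherwise no positive bound is. The communication graph enters only through the norm in \eqref{dstar}.

The results do not cover eigenvalues off the imaginary axis, Jordan blocks, noise or clock drift. Step~4 of Algorithm~\ref{alg} is a nonconvex feasibility problem, and no claim is made about its complexity.

\begin{appendices}
\section{Proof of Lemma~\ref{force}}\label{appA}

We recall three facts on polymatroids \cite{edmonds,schrijver}. Let $L\subset\bigoplus_{e\in E}X_e$, let $r(S)$ be the dimension of its projection onto $S\subset E$, and let
\[
P=\{\beta\in\R^E:\beta(S)\le r(S)\ \ \forall S,\quad\beta(E)=r(E)\}.
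\]

(P1) An integer vector $\beta$ lies in $P$ if and only if one can choose $\beta_e$ functionals on each $X_e$ that together form a basis of $L^*$. This is Rado's theorem.

(P2) The affine hull of $P$ is given by the equations $\beta(S)=r(S)$, with $S$ a separator of $L$.

(P3) Divide $E$ into groups. Summation over the groups maps $P$ onto the corresponding polytope for the groups. The fibre over an integer point has integer vertices, by Edmonds' intersection theorem.

\begin{lem}\label{rec}
Let $L\subset\bigoplus_jX_j$ be a complex subspace that projects onto each $X_j$, and whose complex ranks satisfy (C1). Suppose that, for generic $v\in L$, the inclusion $\rho v\in L$ forces $\rho\in\C^N$ to be constant. Let $D=\mathrm{diag}(D_j)$ be diagonalizable. If for generic $v$ there is $\mu(v)\in\C^N$ with $(D-\mu(v))v\in L$, then $(D-\mu)L\subset L$ for a fixed $\mu\in\C^N$.
\end{lem}
\begin{proof}
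With the normalization $\mu_1=0$, the function $\mu(v)$ is unique and rational. Group together the indices whose differences $\mu_j-\mu_k$ are constant. After subtracting constants from the $D_j$, the $\mu_j$ agree within each group. If there is one group, we are done.

Otherwise, treat each group as one index, with the projection of $L$ as its space. These spaces are $D$-invariant, and (C1) still holds. We may thus assume that there are at least two indices and that no difference $\mu_j-\mu_k$ is constant. We derive a contradiction.

Consider the integer vectors $\alpha$ with $0\le\alpha_j<r(\{j\})$ for all $j$, and with $\alpha(B)\ge r(B)$ for some nonempty $B$. By (C1) for the partition into single indices, $\alpha_j=r(\{j\})-1$ is such a vector. Choose a minimal $\alpha$, and a minimal $B$ for it. Then $|B|\ge2$ and
\begin{equation}\label{circ}
\alpha(B)=r(B)=:\ell,\qquad\alpha(B')<r(B')\quad(\emptyset\ne B'\subsetneq B).
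\end{equation}
Let $L'$ be the projection of $L$ onto $B$. Let $\eta$ be a list of $\ell$ functionals, $\alpha_j$ of them on $X_j$ for each $j\in B$. Let $p(\eta)$ be the determinant of $\eta:L'\to\C^\ell$.

We claim that $p$ is irreducible. It vanishes exactly when $\eta v=0$ for some nonzero $v\in L'$. Consider the vectors $v$ whose zero components are those in $B'$. They form a projective family of dimension at most $\ell-r(B')-1$, and each imposes $\ell-\alpha(B')$ linear conditions on $\eta$. The resulting set of lists has codimension at least $r(B')-\alpha(B')+1$. By \eqref{circ}, this is at least two if $B'\ne\emptyset$, and it is one if $B'=\emptyset$.

Hence $p\ne0$, and $\{p=0\}$ is the closure of the image of the irreducible family of pairs $(\eta,v)$ with $\eta v=0$ and all $v_j\ne0$. Being multilinear, $p$ has no repeated factor. This proves the claim.

At a generic such pair, $dp\ne0$, and so $\ker\eta=\C v$. If $\rho v\in L'$, then $\eta\rho v=0$. Therefore
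\begin{equation}\label{subrigid}
\rho v\in L'\ \Longrightarrow\ \rho\text{ is constant on }B
\end{equation}
for generic $v\in L'$.

At a generic pair we also have $(D-\mu)v\in L'$ for some scalars $\mu_j$, and
\[
(\eta+t\eta D)\big(v-t(D-\mu)v\big)=O(t^2).
\]
So the polynomial $\frac{d}{dt}p(\eta e^{tD})|_{t=0}$ vanishes on $\{p=0\}$. By irreducibility and comparison of degrees, it equals $\kappa p$ for a constant $\kappa$.

Split each $X_j$, $j\in B$, into eigenspaces $X_e$ of $D_j$, with eigenvalues $D_e$. Let $P$ be the polytope of $L'$ for this splitting. By (P1), for each integer $\beta\in P$ above $\alpha$ there is a list of eigenfunctionals of type $\beta$ with $p\ne0$. Evaluating at this list gives $\sum_eD_e\beta_e=\kappa$. By (P3), this equation holds on the whole fibre above $\alpha$.

By \eqref{circ}, $\alpha$ is in the relative interior of the image of $P$. So the fibre meets the relative interior of $P$. Thus $(D_e)$ annihilates every direction of $P$ whose sums over the groups vanish. By (P2), $D$ is on $B$ the sum of fixed scalars $\mu'_j$ and a linear combination of projections onto separators of $L'$. These projections preserve $L'$, so $(D-\mu')L'\subset L'$.

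It follows that $(\mu(v)-\mu')v_B\in L'$ for generic $v\in L$. By \eqref{subrigid}, $\mu_j(v)-\mu_k(v)=\mu'_j-\mu'_k$ for $j,k\in B$. This is the required contradiction.
\end{proof}

\smallskip
\noindent{\em Proof of Lemma~\ref{force}:\/}
Use $v=Ax$ as the base variable, and complexify. Then $X_\C=\bigoplus_{e\in E}X_e$, where the $X_e$ are the spaces $X_{ja}$ and their conjugates. Likewise $L_\C$ is the sum of the $L_a$ and their conjugates. Up to a factor of two, the force map becomes
\[
\varphi(v,w)=(w_e(v_e))_{e\in E}.
\]
It takes the irreducible variety $\mathcal S_\C$ into $\Lambda_\C$. The latter consists of the arrays whose sums vanish at every agent, at every mode, and at every conjugate mode. Let $\Xi$ be the Zariski closure of $\varphi(\mathcal S_\C)$. Since $\mathcal S$ is a real form of $\mathcal S_\C$, it suffices to prove that $\Xi=\Lambda_\C$.

We first show that $\Xi$ is a linear space. The torus $(\C^*)^E$ acts on $X_\C\times X_\C^*$ by $(v,w)\mapsto(tv,t^{-1}w)$ and preserves $\varphi$. It contains a copy $T$ of $(\C^*)^N$, which scales each agent as a whole. The closure $\mathcal N$ of $T\mathcal S_\C$ is the conormal variety of the closure of $TL_\C$. So $\mathcal N$ is Lagrangian, and $\varphi(\mathcal N)$ is dense in $\Xi$.

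Take a generic point $s=(v,w)$ of $\mathcal N$, and let $f=\varphi(s)$. Then $d\varphi(T_s\mathcal N)=T_f\Xi$. Any $\sigma\in(T_f\Xi)^\perp$ is the differential at $f$ of a polynomial $g$ that vanishes on $\Xi$. Since $g\circ\varphi$ vanishes on the Lagrangian $\mathcal N$, its Hamiltonian flow preserves $\mathcal N$ near $s$. The components of $\varphi$ Poisson commute, so the orbit of $s$ is $(e^{t\sigma}v,e^{-t\sigma}w)$.

Hence $\mathcal N$ contains the orbit of $s$ under the Zariski closure of $\{e^{t\sigma}\}$, which is a subtorus. For $\rho$ in the Lie algebra of this subtorus, $(\rho v,-\rho w)$ is tangent to $\mathcal N$. It is therefore symplectically orthogonal to $T_s\mathcal N$, which says that $\rho\in(T_f\Xi)^\perp$.

So $(T_f\Xi)^\perp$ is a sum of Lie algebras of subtori, and is defined over $\mathbb Q$. It varies continuously with $s$, and is therefore locally constant. Since $\Xi$ is an irreducible cone, it is a linear space.

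Now let $D=(D_e)$ annihilate $\Xi$. Then $w(Dv)=0$ for every stress $w$ at a generic $v$. By the definition of a stress, $(D-\mu(v))v\in L_\C$ for some $\mu(v)\in\C^N$. Lemmas~\ref{lov} and~\ref{rec} give a fixed $\mu$ with $(D-\mu)L_\C\subset L_\C$.

The level sets of $D-\mu$ on $\V_a$ are then separators of $L_a$. So $D-\mu$ is constant on each mode, and likewise on each conjugate mode. Thus $D$ annihilates $\Lambda_\C$, which proves that $\Xi=\Lambda_\C$.\hfill$\Box$

\section{Proof of Lemma~\ref{single}}\label{appB}

Write $\nu=\dim_\C L_a$, and let $r_a(S)$ be the complex dimension of the projection of $L_a$ onto $S\subset\V_a$.

\emph{Part 1.} Consider the forms $H$ that are block diagonal with one block per agent, and for which $\Omega(H)\ge0$ has a one-dimensional kernel $\C z$. Such forms exist: add the squared moduli of $\nu-1$ single-agent functionals that are independent on $L_a$. If $uz\in L_a$ and $|u_j|=1$ for all $j$, then $H[uz]=H[z]=0$, so $uz\in\C z$. It thus suffices to find such a form for which $z$ has no zero component.

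Choose $H$ so that $S=\{j:z_j\ne0\}$ is maximal, and suppose that $S\ne\V_a$. Let $H'$ be block diagonal with $H'[z]=0$. Subtracting from $H+tH'$ its lowest eigenvalue on $L_a$ gives another form of the same kind. That eigenvalue is $O(t^2)$. By maximality, the kernel vector $z(t)$ stays in
\[
L^0=\{y\in L_a:y_j=0\text{ for }j\notin S\}.
\]
Differentiating at $t=0$ gives $\Omega(H')z\in\Omega(H)L^0$.

The vectors $H'z$ are exactly the vectors supported on $S$ whose inner products with the $z_j$ are real and add up to zero. Their complex span consists of all vectors supported on $S$ and orthogonal to $z$. So the vectors $\Omega(H')z$ span a complex space of dimension $r_a(S)-1$. On the other hand, $\Omega(H)L^0$ has dimension $\nu-r_a(\V_a\setminus S)-1$. Hence $r_a(S)+r_a(\V_a\setminus S)\le\nu$, and $S$ is a separator of $L_a$. This is a contradiction.

\emph{Preparation for Parts 2 and 3.} We regard $Q$ as a map on $L_a$, paired with $\mathcal H_a$ through $\langle H,Q(z)\rangle=H[z]$. If all $z_B$ are nonzero, a vector in $\ker dQ_z$ has the form $(\ii\rho_Bz_B)_B$ with real $\rho_B$. Extend $\rho$ to be constant on the components of $\mathcal B-a$. Then $\rho Ax\in L$ for every state $x$ with $a$-component $z$. By rigidity, $\ker dQ_z=\ii\R z$ for generic $z$. So $dQ$ has generic and maximal real rank $2\nu-1$.

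The equation $\Omega(H)z=0$ says that $H$ annihilates the image of $dQ_z$. Over the points of maximal rank, its solutions $(z,H)$ form a real algebraic vector bundle, of total dimension $\dim\mathcal H_a+1$. Let $k$ be the least value of $\dim_\C\ker\Omega(H)$ on this bundle. It is attained above a.e.\ $z$, and (C2) holds for $a$ exactly when $k=1$.

Near a pair that attains $k$, the differential of $(z,H)\mapsto H$ has kernel $\ker\Omega(H)$, of real dimension $2k$. The local image is therefore an analytic manifold $\mathcal D\subset\mathcal H_a$ of codimension $2k-1$, along which $\Omega$ has constant rank.

\emph{Part 2.} Let $k\ge2$, let $(z,H)$ attain $k$, and put $K=\ker\Omega(H)$. Since the rank is constant along $\mathcal D$, every form tangent to $\mathcal D$ at $H$ vanishes on $K$. So $Q(K)$ spans a real space of dimension at most $2k-1$. Its dimension is exactly $2k-1$, because $\ker dQ_z=\ii\R z$.

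Hence $[y]\mapsto Q(y)/\|y\|^2$ maps the complex projective space of $K$ into an affine space of the same real dimension $2k-2>0$. This map is a local diffeomorphism at $[z]$. Its degree modulo two is zero, since the domain is a closed manifold and the target is not compact. So $[z]$ is not the only preimage of its value. Rescaling another preimage gives $z'$.

\emph{Part 3.} Now $k=1$. Take a generic $z$ in the given open set, and $H$ with $\ker\Omega(H)=\C z$. Differentiating $Q(z')=cQ(z)c^*$ shows that the image of $dQ_{z'}$ contains $c(\mathrm{Im}\,dQ_z)c^*$. The two spaces are equal, since the rank of $dQ$ never exceeds $2\nu-1$. Hence
\begin{equation}\label{twist}
\Omega(cHc^*)z'=0 .
\end{equation}
The same holds at all nearby pairs $(z,H)$. So the polynomials $\Delta(H)=\det\Omega(H)$ and $\Delta(cHc^*)$ both vanish on the hypersurface $\mathcal D$.

We claim that $\Delta$ is irreducible over $\R$. Write $\Delta=gg'$, where $g$ is irreducible and vanishes on $\mathcal D$ near $H$. Let $u$ be a functional supported on one cluster, with $u(z)\ne0$. The polynomial $\Delta$ has degree at most one in the direction of the rank-one form $|u(\cdot)|^2$. Its derivative at $H$ in this direction is a nonzero multiple of $|u(z)|^2$. So $g$ has degree one in this direction, and $g'$ has degree zero. These directions span $\mathcal H_a$, so $g'$ is constant, as claimed.

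Coprime real polynomials have no common hypersurface of zeros. Therefore
\begin{equation}\label{prop}
\Delta(cHc^*)=\kappa\Delta(H)\qquad\text{for all }H\in\mathcal H_a,
\end{equation}
with a constant $\kappa$.

For each agent of $\V_a$, take a basis of the functionals on $X_{ja}$ together with its sum. Their restrictions to $L_a$ form a connected matroid, since $L_a$ has no proper separator. In a connected matroid any two elements lie in a common circuit \cite{oxley}. Given distinct agents $j,l$ of one cluster, we can therefore find functionals $u$ at $j$ and $u'$ at $l$, and $\nu-1$ further single-agent functionals, that form a basis of $L_a^*$ with either $u$ or $u'$.

For $t\in\C$, let $H_t$ be the sum of the squared moduli of those $\nu-1$ functionals and of $u+tu'$. Then $\Delta(H_t)=|\beta+t\beta'|^2$ with $\beta\beta'\ne0$. Equation \eqref{prop} gives
\[
|\bar c_j\beta+t\bar c_l\beta'|^2=\kappa|\beta+t\beta'|^2,\qquad t\in\C .
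\]
The zeros of the two sides coincide, so $c_j=c_l$.

Thus $c$ is constant on each cluster, and $cHc^*=H$. By \eqref{twist}, $z'\in\ker\Omega(H)=\C z$. By continuity, the conclusion extends from generic $z$ to the whole open set.\hfill$\Box$
\end{appendices}

\end{document}
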